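# Fine-Tuning in Causal Games: What Equilibrium Play Can and Cannot Enforce

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery treats exact cancellations between mechanisms as coincidences that almost no parameters produce. In causal games, however, agents choose some mechanisms in response to the others. We study finite causal games in which only some chance variables are observed, and in which the payoffs and the set of agents are unrestricted. We ask three questions:

- i) Which responses of decision rules to the environment can be made insensitive to all other parameters of a game?
- ii) Which properties of the data can hold in every Nash equilibrium on an open set of games?
- iii) Which conditional dependencies can be erased in this way?

For question i), we show that adding agents implements any continuous, fully stochastic, semi-algebraic response with algebraic coefficients. For question ii), we classify every such semi-algebraic property of the observational and post-policy interventional distributions, provided the hidden variables have sufficiently many values. Either an open set of games enforces the property exactly, or, for almost every environment, no behaviour produces it. Which case holds is decided by projecting the property onto coordinates that are read from the graph. For question iii), we derive a sound and complete polynomial-time graphical criterion for pairs of variables, when the conditioning set contains no descendant of either and the domains may be chosen freely. Finally, we apply these results to secret and announced experiments.

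## 1 Introduction

To infer a graph from data, one must assume that regularities in the data reflect structure. The standard justification is a genericity theorem: for almost all parameters, a Bayesian network has no conditional independencies beyond those implied by d-separation [18, 21]. This argument treats the mechanisms as freely varying.

Hammond et al. [11] introduced *causal games* to reason about systems in which this is not so. They observe that strategic agents violate the independence of causal mechanisms, and they leave causal discovery for games to future work. One might hope to recover genericity at the level of the game, by drawing the chance mechanisms and payoffs at random. The following variant of the inspection game [14, 23] shows the difficulty.

**Example 1 (Inspections).** A factory's machine is new ($X=0$) or old ($X=1$), with equal probability. An operator and an inspector both see $X$. They simultaneously decide whether to cut corners ($D^1$) and whether to inspect ($D^2$). A defect ($Y=1$) occurs with probability $0.1+0.2X+0.5D^1$. The utilities are $U^1=D^1(1-2D^2)$ and $U^2=D^2(2Y-1)$.

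In the unique Nash equilibrium, the operator cuts corners with probability $0.8$ on a new machine and $0.4$ on an old one. Defects are then independent of the machine's age, although $X$ is a direct cause of $Y$. The cancellation remains exact under every small change to the parameters. The operator must keep the inspector indifferent, and the defect rate that does so is the same for both machines.

In the terminology of [11], this independence is fragile under *post-policy* changes to the parameters but stable under *pre-policy* changes. Our purpose is to determine exactly which regularities can be stable in the second sense.

### 1.1 Contributions

Throughout, variables are finite and decisions are unobserved. Semi-algebraic sets are always defined using real algebraic coefficients.

i) Which responses can be made insensitive to the other parameters?

- Theorem 1 implements any continuous semi-algebraic map from chance mechanisms to fully stochastic decision rules. The added agents have no causal effect on the original variables. The implementation is exact in every Nash equilibrium, for all positive chance mechanisms and an open set of the remaining parameters.

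ii) Which properties of the data can be enforced?

- We split the data into *passive* and *active* coordinates, according to where the decisions lie in the graph.
- Theorem 2 is our main result. For sufficiently large hidden domains, a semi-algebraic property can be enforced if and only if its realisable instances cover an open set of passive coordinates. Otherwise, it almost surely fails under every policy profile.

iii) Which dependencies can be erased?

- Theorem 3 treats d-connected variables $X,Y$ given a set $Z$ containing no descendant of either. Their independence can be enforced for some domains if and only if a decision controls a member of a set that we call the *core*.
- Proposition 1 gives a complete criterion for arbitrary $Z$ when independence is required for only one value of $Z$.

Section 6 gives consequences for experiments. Proofs appear in Appendix A.

### 1.2 Related Work

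Generic faithfulness is due to Spirtes et al. [21] and Meek [18], and was extended to nonparametric models by Boeken et al. [4]. It has long been argued that control and homeostasis violate faithfulness [1, 12], and Blom and Mooij [2] derive such independencies in perfectly adapted dynamical systems. Yang et al. [25] study policies designed to mask causal effects. For games, Kenton et al. [13] discover agents by intervening on mechanisms, and Dadgostari and Nazemi [5] study separation and identification in cyclic equilibrium models. To our knowledge, these works do not characterise the constraints that equilibria can sustain on open sets of parameters.

Theorem 1 builds on the universality of Nash equilibria [7, 17, 24] and on arithmetic gadgets for games [6]. The closest result is that of Levy [17], who implements continuous semi-algebraic functions using additional binary players. There, the payoffs are chosen exactly, which is itself a form of fine-tuning. We must allow every number in the game to move. Govindan and McLennan [10] showed earlier that degeneracy can survive generic payoffs when different plays lead to the same outcome.

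Our treatment of hidden variables uses the kernels of Tian and Pearl [22] and ideas from nested Markov models [19]. Lemma 2 adapts the perturbations by which Evans [8] determined the dimension of a marginal model. The additional point here is that a policy alone can carry out all the active perturbations. The core is computed by the recursion that finds hedges in causal identification [20].

## 2 Background

### 2.1 Causal Games

A causal game [11, 15] is a directed acyclic graph (DAG) with chance, decision and utility variables. Each chance variable has a conditional probability distribution (CPD). Each utility variable is a real function of its parents, whose values we regard as parameters. Each agent chooses a CPD, or *decision rule*, for each of its decisions, and seeks to maximise the expected sum of its utilities.

A *policy profile* lists all the decision rules. It is a *Nash equilibrium* (NE) if no agent gains by changing its own rules. An agent has *perfect recall* if each of its decisions observes its earlier decisions and their parents. A game in which all agents have perfect recall has an NE [11, 16].

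We separate the process that generates the data from the reasons for which agents act.

**Definition 1.** An **environment** is a DAG of chance and decision variables, together with a set $S$ of **observed** chance variables. All other variables are **hidden**. An **extension** is a causal game graph, with domains, obtained by adding variables and assigning decisions and utilities to agents, without changing the parents of any variable of the environment.

Every causal game is an extension of its own chance and decision variables. All domains are finite, with at least two values. We write $\theta\in\Theta$ for the chance CPDs of the environment, $\Theta^\circ$ for the set of strictly positive ones, and $\pi$ for its decision rules. We call $\pi$ *fully stochastic* if all its entries are positive.

For $C\subseteq S$, define the post-policy interventional distribution
$$Q_C(s)=\Pr{}^{\pi}\big(s_C\mid \mathrm{do}(s_{S\setminus C})\big).$$
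The family $Q=(Q_C)_{C\subseteq S}$ is the **data**, and $Q_S$ is the observational distribution. In any extension, $Q$ depends only on $(\theta,\pi)$.

### 2.2 Hidden Variables

For $V\in S$, let $L(V)$ be the set of hidden variables with a directed path to $V$ whose interior is hidden. The **diagram**, or latent projection, has vertex set $S$ and two kinds of edge:

- $W\to V$ if there is a directed path from $W$ to $V$ whose interior is hidden;
- $W\leftrightarrow V$ if $L(W)\cap L(V)\ne\varnothing$.

It preserves d-separation among observed variables [19]. For subsets of $S$, *connected* and *component* always refer to bidirected edges within the subset. Connected sets are non-empty. The **scope** $\mathrm{sc}(C)$ consists of $C$ and its parents in the diagram. A **sink** of $C$ is a member with no child in $C$.

The truncated factorisation expresses $Q_C$ as the product of the CPDs of $C$ and $\bigcup_{V\in C}L(V)$, summed over these hidden variables. This gives $Q_\varnothing=1$ and three standard properties [22]:

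- **(K1)** $Q_C$ depends only on the variables in $\mathrm{sc}(C)$.
- **(K2)** $Q_C$ is the product of $Q_{C'}$ over the components $C'$ of $C$.
- **(K3)** If $V$ is a sink of $C$, then $\sum_v Q_C=Q_{C\setminus V}$.

We also use **Meek's theorem** [18]: in any DAG with finite domains of size at least two, variables that are d-connected given $Z$ are dependent given $Z$ for almost all CPDs.

### 2.3 Semi-Algebraic Sets

A set is *semi-algebraic* if it is a finite Boolean combination of polynomial inequalities with real algebraic coefficients. A map is semi-algebraic if its graph is. We use the following facts [3], which hold over the real algebraic numbers and transfer to $\mathbb R$.

- **(S1)** Projections of semi-algebraic sets are semi-algebraic.
- **(S2)** A semi-algebraic set with empty interior has measure zero.
- **(S3)** A semi-algebraic set has a semi-algebraic section over its projection. The section is continuous on a dense open subset of the interior of the projection.
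- **(S4)** An open semi-algebraic set is a finite union of sets of the form $\{g_1>0,\dots,g_r>0\}$, where the $g_i$ are polynomials.

A **property** is a semi-algebraic set of data. Conditional independencies, Verma constraints, rank constraints and the absence of a causal effect are all properties.

## 3 Robust Responses

In Example 1, the operator's rule is an algebraic function of the CPD of $Y$. Our first result shows that generic payoffs place essentially no limit on such functions.

**Theorem 1.** *Fix an environment, its domains, and an assignment of its decisions to agents with perfect recall (for example, one agent per decision). Let $f$ be a continuous semi-algebraic map from $\Theta$ to the fully stochastic profiles. There is an extension with perfect recall, and a non-empty open set $\mathcal O$ of parameters for its added variables, such that the following holds. For every $\theta\in\Theta^\circ$ and every parameter in $\mathcal O$, every NE satisfies $\pi=f(\theta)$.*

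Each added agent makes one binary decision. Some agents bet on events in the environment, and their indifference measures $\theta$. Others compute $f$. The construction is exact because each bet is settled by a referee with strict preferences, and the bettor cares only about the verdict. Changing the value of winning does not change which bet is more likely to win.

**Definition 2.** Fix an environment and its domains. A property $\Phi$ is **enforceable** if some extension with perfect recall has a non-empty open set of parameters at which every NE gives $Q\in\Phi$. It is **excluded** if, for almost every $\theta$, no policy profile gives $Q\in\Phi$.

The open set is taken in the space of *all* parameters, including $\theta$ and the utilities. An enforceable property therefore has positive probability under every prior with a positive density on that extension. An excluded property has probability zero under every prior with a density, on every extension and under every solution concept.

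**Remark.** Fine-tuning requires randomisation. Suppose that polynomial equations are enforced by an extension that always has a pure NE. There are finitely many pure profiles, so one of them satisfies the equations on a set of $\theta$ of positive measure, and hence for all $\theta$. This applies whenever the relevance graph over decision rules is acyclic [9].

## 4 Enforceable Properties

We now determine which properties are enforceable. The first step is to find coordinates that separate what agents can change from what they cannot.

### 4.1 Passive and Active Coordinates

A function is *centred* in $V$ if its sum over the values of $V$ is zero. For connected $E\subseteq S$, let $\mathcal V_E$ be the space of functions of $\mathrm{sc}(E)$ that are centred in every sink of $E$. A *packing* of $C$ is a possibly empty collection of pairwise disjoint connected subsets of $C$. Put $u_C=1/|\mathrm{dom}(C)|$.

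**Lemma 1.** *The formula*
$$Q_C=u_C\sum_{\mathcal P\text{ a packing of }C}\ \prod_{E\in\mathcal P}q_E \tag{1}$$
*is a bijection from $\prod_E\mathcal V_E$ to the real-valued families satisfying $Q_\varnothing=1$ and (K1)–(K3). Each $q_E$ is a polynomial in the $Q_C$ with $C\subseteq E$.*

**Definition 3.** An observed variable $V$ is **controlled** if $L(V)$ contains a decision. A connected set $E$, and its coordinate $q_E$, are **active** if $E$ contains a controlled variable, and **passive** otherwise.

We identify $Q$ with $q=(p,a)$, where $p$ lists the passive coordinates and $a$ the active ones. By the truncated factorisation, $p$ is a polynomial in $\theta$ alone.

Fix the observed domains. Let $\mathcal M$ be the set of data realised by some hidden domains and some $(\theta,\pi)$ in which the CPDs of the observed variables are positive. It contains $q=0$, at which all distributions are uniform.

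**Lemma 2.** *Let $(p^0,a^0)\in\mathcal M$. For all sufficiently large hidden domains:*

*(a) There are polynomial maps $\theta(b)$ and $\pi(c)$, defined near zero, whose data lie in $\mathcal M$ and equal $(p^0+b,\,a^0+c)$. In particular, $\mathcal M$ is open.*

*(b) For every $\theta$ near $\theta(0)$ and every $a$ near $a^0$, some fully stochastic profile has active coordinates $a$ at $\theta$.*

### 4.2 The Classification

The **shadow** of a property $\Phi$ is the set
$$\{p:(p,a)\in\Phi\cap\mathcal M\text{ for some }a\}.$$

**Theorem 2.** *Fix an environment, its observed domains, and a property $\Phi$. For all sufficiently large hidden domains, $\Phi$ is enforceable if its shadow has non-empty interior, and is excluded otherwise.*

If there are no decisions, every coordinate is passive, and we recover the usual conclusion that lower-dimensional properties almost never hold. If every observed variable is controlled, the passive space is a point, and every property that meets $\mathcal M$ is enforceable.

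In general, the theorem identifies the passive coordinates as the only part of the data that genericity protects. It also shows that assuming Nash play excludes no property that arbitrary play would allow.

## 5 Erasing Dependencies

We next turn Theorem 2 into a graphical test. Let $X,Y$ be distinct chance variables, and let $Z$ be a set of other chance variables. Take $S=\{X,Y\}\cup Z$, treating every other variable as hidden.

Suppose that $X$ and $Y$ are d-connected given $Z$, and that $Z$ contains no descendant of either, as with baseline covariates. Name the pair so that $X$ is not a descendant of $Y$. Then $Y$ has no children in the diagram, and the only possible child of $X$ is $Y$.

Let $T$ be the component of $S$ containing $Y$. If the edge $X\to Y$ is absent, d-connection implies that $X\in T$.

**Definition 4.** The **bridge** $R$ is the following connected set.

- *Case I: the diagram contains $X\to Y$.* Then $R$ consists of $Y$ and, if $X\in T$, the component of $X$ in $T\setminus Y$.
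- *Case II: it does not.* Then $R$ consists of $X$, $Y$, and all components of $T\setminus\{X,Y\}$ that have bidirected edges to both.

The **core** $R^*$ is obtained from $T$ by repeatedly deleting a sink outside $R$ and keeping the component that contains $R$, until no such sink remains.

Any connected superset of $R$ whose sinks all lie in $R$ survives every step. The core is therefore the largest such set, and does not depend on the order of deletion. It can be computed in polynomial time.

**Theorem 3.** *Let $X$ and $Y$ be d-connected given a set $Z$ that contains no descendant of either. If the core contains a controlled variable, then $X\perp\!\!\!\perp Y\mid Z$ is enforceable for some domains in which $X$ and $Y$ are binary. Otherwise, it is excluded for all domains.*

In Example 1 the core is $\{Y\}$, and $Y$ is controlled. The table gives further cases.

| Diagram | Controlled | Core | Enforceable? |
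|---|---|---|---|
| $X\to Y$ | $X$ | $\{Y\}$ | No |
| $X\to Y$, $X\leftrightarrow Y$ | $X$ | $\{X,Y\}$ | Yes |
| $X\to Y\leftrightarrow Z_1$ | $Z_1$ | $\{Y\}$ | No |
| $X\to Y\leftrightarrow Z_1$, $Z_1\to Y$ | $Z_1$ | $\{Y,Z_1\}$ | Yes |
| $X\to Y\leftrightarrow Z_1$, $Z_1\to Z_2\to Y$, $Z_2\leftrightarrow Z_3\leftrightarrow Y$ | $Z_1$ | $\{Y\}$ | No |

In the fourth row, agents erase a direct dependence without controlling either endpoint. In the fifth, they control a confounded ancestor of $Y$, and yet cannot erase it.

For arbitrary conditioning sets, we can decide whether the dependence can disappear at some value of $Z$.

**Proposition 1.** *Let $X$ and $Y$ be d-connected given any set $Z$ of other chance variables. Let $\Phi$ say that they are independent given $Z=z$ for at least one $z$. If some active component of $S$ has both $X$ and $Y$ in its scope, then $\Phi$ is enforceable for some domains. Otherwise, it is excluded for all domains.*

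## 6 Applications

We return to an arbitrary observed set $S$ with fixed domains.

### 6.1 Secret Experiments

Suppose that an analyst can perform every post-policy intervention on $S$. Say that a set of edges is *concealed* if the data satisfy (K1)–(K3) for the diagram with those edges deleted.

**Corollary 1.** *For all sufficiently large hidden domains, concealment of a set of edges is enforceable if and only if each of them has an arrowhead at a controlled variable.*

In particular, if every observed variable is controlled, then $q=0$ is enforceable whatever the diagram. Open sets of games with different diagrams then produce identical data. No procedure using these data can recover the diagram for almost all parameters of every causal game.

### 6.2 Announced Experiments

For $I\subseteq S$, the *announced experiment* on $I$ is the pre-policy intervention that replaces the CPD of each variable in $I$ by the uniform distribution. The case $I=\varnothing$ is the status quo. Passive coordinates $q_E$ with $E\subseteq S\setminus I$ are unaffected by the experiment. Active coordinates need not carry over at all.

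**Corollary 2.** *For all sufficiently large hidden domains, there is $\delta>0$ with the following property. For each $I\subseteq S$, prescribe algebraic values of size less than $\delta$ for the active coordinates $q_E$ with $E\subseteq S\setminus I$. Then one extension with perfect recall has a non-empty open set of parameters on which, for every $I$, every NE after the announced experiment on $I$ has the prescribed coordinates.*

## 7 Discussion

### 7.1 Scope and Limitations

The exclusion results hold for any payoffs and any behaviour, so they can be used without a model of the agents. The enforceability results show that they cannot be improved without such a model.

Enforceability permits additional agents and large hidden domains, and uses exact best responses. A particular game with known utility variables may enforce less. Our results concern what can occur on an open set of parameters, and do not estimate the size of that set.

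### 7.2 Future Work

Theorem 2 covers every conditional independence, but we have made it graphical only in the cases of Theorem 3 and Proposition 1. A graphical criterion for full independence given descendants remains open. It would also be useful to know how the classification changes when the number of agents or the parents of their utilities are fixed.

## A Proofs

### A.1 Section 3

**Proof of Theorem 1.** Every added agent will have one decision, so the extension has perfect recall and an NE exists.

*Step 1: exact incentives from inexact payoffs.* A **dial** is a new agent with one parentless decision $A\in\{0,1\}$. Its *setting* is $\bar A=\Pr(A=1)$. Under any profile, the dials are independent of each other and of the environment.

In later steps, each dial receives an *incentive* $h_A$, which is a rational-valued function of the environment's variables and the other dials. We first show how to ensure that every NE satisfies
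$$\mathbb E h_A>0\Rightarrow\bar A=1,\qquad \mathbb E h_A<0\Rightarrow\bar A=0. \tag{2}$$

Multiply the incentives by positive constants so that they take integer values in $[-2^k,2^k]$, for some $k$. Add $k$ pairs $(A,B)$ of *coin* dials, with incentives $h_A=2^k(2B-1)$ and $h_B=2^k(1-2A)$. Let $N\in\{0,\dots,2^k-1\}$ have the first members of these pairs as its binary digits.

For every dial $A$, including the coins, add the following.

- A binary chance variable $\tilde A$ with sole parent $A$. We require $0<\Pr(\tilde A=1\mid A=0)<\Pr(\tilde A=1\mid A=1)<1$.
- A new agent, the referee, whose binary decision $W_A$ observes $\tilde A$, all other dials, and the environment. Its utility has $W_A$ and these observations as parents. In every context, we require it strictly to prefer $W_A=\mathbf 1[N<(2\tilde A-1)h_A]$.
- A utility for the dial, with sole parent $W_A$. We require it to be strictly larger when $W_A=1$.

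For a coin, the preferred verdict does not depend on $N$. Thus every preferred verdict is a function of the referee's observations. All the requirements are open conditions.

In an NE, each referee gives its preferred verdict in every context of positive probability. Dial $A$ cannot change the set of such contexts for $W_A$, because $\tilde A$ always has full support and is independent of the other observations. So the dial maximises the probability that $N<(2\tilde A-1)h_A$.

Suppose that $A$ is a coin, or that $N$ is uniform and independent of $h_A$. Then this probability is a constant plus $2^{-k}\Pr(\tilde A=1)\,\mathbb E h_A$, which gives (2).

For a pair of coins, (2) forces $\bar A=1/2$. Indeed, $\bar A<1/2$ would give $\bar B=1$ and then $\bar A=1$, and the opposite inequality is similar. Hence $N$ is uniform. The other incentives do not involve the coins, so (2) holds for all dials.

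*Step 2: arithmetic.* Write $[t]=\min(1,\max(0,t))$. Given a rational-valued function $h$ of dials, add two dials with $h_A=2B-1$ and $h_B=h-A$. By (2), $\bar A<\mathbb E h$ forces $\bar A=1$, and $\bar A>\mathbb E h$ forces $\bar A=0$. Therefore $\bar A=[\mathbb E h]$.

In particular, we can make independent copies of any dial. Using a separate copy for each factor, any rational polynomial $g$ in the settings is the expectation of a function of the copies. We can therefore create a dial with setting $[g]$. We can also give a dial the expected incentive $g$, even if $g$ involves its own setting.

Finitely many real algebraic coefficients may also be used. They are all rational polynomials in one real algebraic number $\gamma$. Choose a rational interval $[b,c]$ around $\gamma$ on which its minimal polynomial $\mu$, suitably signed, is positive to the left of $\gamma$ and negative to the right. A dial with expected incentive $\mu(b+(c-b)\bar A)$ must have $b+(c-b)\bar A=\gamma$.

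*Step 3: steering the decisions.* By compactness, all entries of $f$ exceed some rational $\kappa>0$. Parameterise a distribution on $n$ actions by
$$\kappa\mathbf 1+(1-n\kappa)\Big(t_1,\ (1-t_1)t_2,\ \dots,\ \prod_{i<n}(1-t_i)\Big),\qquad t\in[0,1]^{n-1}.$$
Doing this in every context gives a rational polynomial map $\rho$ from a cube to the fully stochastic profiles. Moreover, $f=\rho\circ\tilde f$ for a continuous semi-algebraic $\tilde f$. Introduce one dial $A_j$ for each coordinate of the cube, and let $t$ be the vector of their settings.

For each decision $D$ of the environment, context $\mathrm{pa}$ and action $d$, add a dial $B_{D,\mathrm{pa},d}$ with incentive
$$\mathbf 1[\mathrm{Pa}_D=\mathrm{pa}]\,\big(\mathbf 1[D=d]-h\big),$$
where $h$ is a function of dials with expectation $\rho(t)(d\mid\mathrm{pa})$.

List the environment's decisions in topological order as $D_1,\dots,D_r$. Give the owner of $D_l$ a utility whose parents are $D_l$, its parents, and its dials $B_{D_l,\cdot,\cdot}$. We require its values to lie within $4^{-r}/(4r)$ of $-4^{-l}B_{D_l,\mathrm{Pa}_{D_l},D_l}$, with strict inequality. Together with Step 1, this defines $\mathcal O$.

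Suppose that an NE differs from $\rho(t)$ at a context of $D_l$ that has positive probability. Some action $d$ is played too often there, and some action $d'$ too rarely. By (2), their dials have settings $1$ and $0$ respectively.

Let the owner play $d'$ instead of $d$ in this context. Earlier utilities are unaffected. Conditional on the change occurring, its gain is at least
$$4^{-l}-\sum_{l'>l}4^{-l'}-\tfrac12 4^{-r}>0,$$
which is a contradiction. Since $\theta$ and $\rho(t)$ are positive, induction in topological order shows that every configuration of the environment has positive probability, and that $\pi=\rho(t)$.

*Step 4: measuring $\theta$ and computing $f$.* For each entry $\theta(v\mid\mathrm{pa})$ of the CPD of a chance variable $V$, add dials with
$$h_A=2B-1,\qquad h_B=\mathbf 1[\mathrm{Pa}_V=\mathrm{pa}]\,(\mathbf 1[V=v]-A).$$
The context has positive probability by Step 3. As in Step 2, it follows that $\bar A=\theta(v\mid\mathrm{pa})$.

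The set $\{(\theta,t_j):t_j<\tilde f_j(\theta)\}$ is relatively open in the closed set $\Theta\times[0,1]$. By (S4), it is the intersection of that set with some $\bigcup_i\bigcap_l\{g_{il}>0\}$. Thus $\varphi_j=\sum_i\prod_l[g_{il}]$ is positive when $t_j<\tilde f_j(\theta)$ and is zero otherwise. Construct $\psi_j$ in the same way for the reverse inequality.

By Step 2, we may give $A_j$ the expected incentive $\varphi_j-\psi_j$. If $t_j<\tilde f_j(\theta)$, then (2) gives $t_j=1$, which is impossible. The reverse inequality is likewise impossible. Hence $t=\tilde f(\theta)$, and $\pi=f(\theta)$. ∎

We will also apply the theorem to maps defined only on finitely many disjoint closed rational boxes in $\Theta^\circ$. Such a map extends to $\Theta$: evaluate it at the nearest point of each box, and average with weights proportional to the product of the distances to the other boxes.

### A.2 Section 4

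**Proof of Lemma 1.** The right side of (1) satisfies (K1) and (K2). Let $V$ be a sink of $C$. Then $V$ is a sink of every subset of $C$ that contains it, and lies outside the scope of every other subset. Summing over $v$ therefore removes the packings that cover $V$, and multiplies the others by $|\mathrm{dom}(V)|$. This gives (K3).

Conversely, given $Q$, use induction on $|C|$. If $C$ is disconnected, (1) follows from (K2). If $C$ is connected, (1) determines $q_C$ uniquely, as a polynomial in $Q_C$ and earlier coordinates. It is a function of $\mathrm{sc}(C)$.

For a sink $V$ of $C$, the terms of (1) other than $u_Cq_C$ sum over $v$ to $Q_{C\setminus V}$, by the first paragraph and induction. So does $Q_C$. Hence $q_C$ is centred in $V$. ∎

**Proof of Lemma 2.** We first show that $\mathcal V_E$ has a basis of products $g=\prod_{V\in E}t_{g,V}$, where $t_{g,V}$ depends only on $V$ and its parents in the diagram, and is centred in $V$.

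The space is spanned by products $\prod_{W\in\mathrm{sc}(E)}f_W(w)$ in which $f_W$ is centred for each sink $W$. Distribute the factors among the members of $E$ as follows.

- If $W$ is a sink, assign $f_W$ to $W$.
- If $W\notin E$, assign $f_W$ to a child of $W$ in $E$.
- Otherwise, choose a centred, nowhere zero function $\sigma_W(w)$. Assign $\sigma_W$ to $W$, and $f_W/\sigma_W$ to a child of $W$ in $E$.

This puts each spanning product in the required form. Choose such a basis for every connected $E$, and write $E_g$ for the set to which $g$ belongs.

Start from a realisation of $Q^0=(p^0,a^0)$ with positive observed CPDs. For each $g$, choose a bidirected spanning tree of $E_g$. For each tree edge $V\leftrightarrow W$, let a variable in $L(V)\cap L(W)$ generate a fresh uniform sign.

Also choose $V_g\in E_g$ and a parameter $m_g\in(-1,1)$. If $E_g$ is active, take $V_g$ controlled, and let a decision in $L(V_g)$ generate a fresh sign $\zeta_g$ with mean $m_g$. If $E_g$ is passive, let $\zeta_g$ be the constant $m_g$.

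Enlarge each hidden variable, in topological order, so that it records its old value, the signs it generates, and the values of its parents. The old values are generated as before. An observed variable $V$ can now read, along fixed paths, all signs generated in $L(V)$ and the values of its parents in the diagram.

Let $\xi_{g,V}$ be the product of the signs on the edges of $g$'s tree at $V$, multiplied by $\zeta_g$ if $V=V_g$. Add
$$\varepsilon\sum_{g:\,V\in E_g}t_{g,V}\,\xi_{g,V}$$
to the CPD of $V$. For small $\varepsilon>0$, the result is a positive CPD.

Expand the product of these CPDs over $V\in C$, and average over the signs. If the variables contributing a $g$-term form a non-empty proper subset of $E_g$, some tree sign occurs exactly once, and the term vanishes. What remains is
$$Q_C=\sum_{\mathcal P\text{ a packing of }C}Q^0_{C\setminus\bigcup\mathcal P}\prod_{E\in\mathcal P}r_E,\qquad r_E=\varepsilon^{|E|}\sum_{g:\,E_g=E}m_g\,g.$$
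Comparison with (1) gives $q_E=q^0_E+r_E/u_E$.

The passive $m_g$ occur only in $\theta$, and the active $m_g$ only in $\pi$. A linear change of variables now proves (a). Any larger hidden domains can be obtained by adding values of probability zero, which children treat as a fixed existing value.

For (b), consider the active coordinates produced by $\theta$ and $(1-\eta)\pi(c)+\eta\pi_{\mathrm{unif}}$, where $\pi_{\mathrm{unif}}$ is the uniform profile. They are polynomial in $(\theta,\eta,c)$. At $(\theta(0),0,0)$, their derivative in $c$ is the identity. Apply the implicit function theorem, and fix a small $\eta>0$. ∎

**Proof of Theorem 2.** By (S1), $\mathcal M$ is a countable union of semi-algebraic sets, one for each choice of hidden domains. The same is true of the shadow.

Suppose that the shadow has empty interior. By (S2), it has measure zero. By Lemma 2(a) at $q=0$, the polynomial map $\theta\mapsto p(\theta)$ has surjective derivative at some point, once the hidden domains are large enough. It is therefore a submersion outside a closed null set. Preimages of null sets under submersions are null. Hence, for almost every $\theta\in\Theta^\circ$, the point $p(\theta)$ is outside the shadow, and no profile gives $Q\in\Phi$.

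Now suppose that the shadow has non-empty interior. By (S2), so does one of its semi-algebraic pieces. By (S3), there is a continuous map $\alpha$ near some $p^0$ such that $(p,\alpha(p))\in\Phi\cap\mathcal M$.

Apply Lemma 2(b) at $(p^0,\alpha(p^0))$, with target $a=\alpha(p(\theta))$. It shows that the semi-algebraic set
$$\{(\theta,\pi):\theta\in\Theta^\circ,\ \pi\text{ fully stochastic},\ Q(\theta,\pi)\in\Phi\}$$
projects onto a set with non-empty interior. By (S3), it has a continuous semi-algebraic section on a closed rational box with non-empty interior. Theorem 1 implements this section. The property is then enforced on the product of the interior of the box with $\mathcal O$. ∎

### A.3 Section 5

**Proof of Theorem 3.** We consider positive data, as arise from every profile when $\theta\in\Theta^\circ$. Define
$$\Delta_C=Q_C-\frac{(\sum_xQ_C)(\sum_yQ_C)}{\sum_{x,y}Q_C}.$$
This vanishes exactly when $Q_C$ has rank one as a matrix in $(x,y)$, for every $z$. No component other than $T$ has $Y$ in its scope. Hence $X\perp\!\!\!\perp Y\mid Z$ if and only if $\Delta_T=0$.

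Let $\mathcal C$ be the family of connected sets $C$ with $R^*\subseteq C\subseteq T$. For $C\in\mathcal C$, use the following notation.

- $J_C$ is the set of sinks of $C$ outside $R$.
- $C_X$ is the component of $X$ in $C\setminus Y$, taken to be empty if $X\notin T$.
- In Case II, $C_Y$ is the component of $Y$ in $C\setminus X$.

Put $F=R\setminus\{X,Y\}$. In Case I, $C_X=R\setminus Y$. In Case II, $C=C_X\cup C_Y$ and $C_X\cap C_Y=F$.

*Step 1: summing out a sink.* Let $V\in J_C$. Members of $R^*\setminus R$ have children in $R^*$, so $V\notin R^*$. Thus the component $C'$ of $C\setminus V$ containing $R$ belongs to $\mathcal C$. We claim that
$$\sum_v\Delta_C=\Delta_{C'}\,Q_{C\setminus(C'\cup\{V\})}. \tag{3}$$

By (K2) and (K3), the term subtracted in $\Delta_C$ equals
$$\Big(\sum_xQ_C\Big)\,\frac{Q_{C_X}}{\sum_xQ_{C_X}}.$$
If $V\notin C_X$, the fraction does not involve $v$, and is unchanged on deleting $V$. Then (K3) gives $\sum_v\Delta_C=\Delta_{C\setminus V}$. If $V\in C_X$, we are in Case II and $V\notin C_Y$, so the same argument applies with $X$ and $Y$ exchanged. Finally, the components of $C\setminus V$ other than $C'$ have neither $X$ nor $Y$ in their scopes. This proves (3).

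*Step 2: a passive core excludes independence.* If $\Delta_T=0$, repeated use of (3) gives $\Delta_{R^*}=0$. When $R^*$ is passive, the $2\times2$ minors of $Q_{R^*}$ are polynomials in $\theta$ alone. It suffices to show that they are not all zero.

Remove all edges into $S\setminus R^*$ from the environment. Then $X$ and $Y$ remain d-connected given $Z$, through $X\to Y$ or through a bidirected path in $R$. The distribution of $S$ is now $Q_{R^*}$ times a product of marginals. By Meek's theorem, some minor is non-zero for some parameters, as required.

*Step 3: equations for an active core.* Now suppose that $R^*$ is active. Then every $C\in\mathcal C$ is active. In Case II, exchanging $X$ and $Y$ if necessary, we may assume that $(R^*)_Y$ is active. Every $C_Y$ is then active too.

Give the variables in $F$ the domain $\mathbb Z_n$, with $n$ chosen below. Give all other observed variables the domain $\{-1,1\}$. Write
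$$Q_C/u_C=k_0+xk_1+yk_2+xyk_3,$$
where the $k_i$ are functions of $z$. Then
$$\Delta_C=u_C\,xy\,\delta_C,\qquad \delta_C=k_3-k_1k_2/k_0. \tag{4}$$

Use the uniform inner product on functions of $z$. Let $\mathcal W_C$ be the space of functions of $Z\cap\mathrm{sc}(C)$ that are centred in every variable of $J_C$. Let $\delta_C^\circ$ be the orthogonal projection of $\delta_C$ onto $\mathcal W_C$.

If $\delta^\circ_C=0$ for all $C\in\mathcal C$, then every $\delta_C$ is zero. Indeed, induction on $|C|$ and (3) show that $\delta_C\in\mathcal W_C$.

We will find a point of $\mathcal M$ at which all $\delta^\circ_C$ vanish, and at which their joint derivative in the active coordinates is surjective. Since $\mathcal M$ is open, the implicit function theorem then gives a shadow with non-empty interior, and Theorem 2 completes the proof.

*Step 4: the base point.* If $F=\varnothing$, take $q=0$. Otherwise, put $m=|F|$ and write $z=(z_F,w)$. Let $\ell(z)=\sum_{V\in F}z_V\pmod n$. An *interval* will mean $m$ consecutive residues.

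For a set $E$, let $I_E$ be the variables of $Z\setminus F$ that have a child in $E$. Let $\chi_E(w)$ be the product of $w_V$ over the sinks $V$ of $E$ in $Z\setminus F$.

Put $\mathcal E=\{C_X:C\in\mathcal C\}$. For each $E\in\mathcal E$ and each value $e$ of $w_{I_E}$, choose a function $\phi_{E,e}$ on $\mathbb Z_n$ that is $1$ on one interval, $-1$ on another, and zero elsewhere. The number of pairs $(E,e)$ does not depend on $n$. We can therefore take $n$ large enough that all these intervals are disjoint and one *spare* interval is left over. Set
$$q_E=x\,h_E(z),\qquad h_E=\varepsilon\,\chi_E(w)\,\phi_{E,w_{I_E}}(\ell(z))\qquad(E\in\mathcal E),$$
and set all other coordinates to zero.

Each $q_E$ is centred in $X$, in every variable of $F$, and in the other sinks of $E$. So $q_E\in\mathcal V_E$. For small $\varepsilon>0$, this point lies in $\mathcal M$.

All members of $\mathcal E$ contain $F$, so a packing contains at most one of them. By (1),
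$$Q_C=u_C(1+xH_C),\qquad H_C=\sum_{E\in\mathcal E,\ E\subseteq C}h_E.$$
When $F=\varnothing$, put $H_C=0$. In either case, every $\delta_C$ vanishes.

Let $G$ be an active connected set containing $F\cup\{Y\}$. Vary $q_G$ in a direction $y\,(g_0(z)+xg_1(z))\in\mathcal V_G$. No non-zero base coordinate belongs to a set disjoint from $G$. By (1) and (4), the derivative of $\delta_C$ is therefore $g_1-H_Cg_0$ if $G\subseteq C$, and zero otherwise.

Suppose that a family $t_C\in\mathcal W_C$ is orthogonal to the image of the joint derivative. Then, for all such directions,
$$\sum_{C\in\mathcal C,\ C\supseteq G}\langle t_C,\ g_1-H_Cg_0\rangle=0. \tag{5}$$
It remains to show that every $t_C$ is zero.

*Step 5: a first restriction.* Let $\mathcal N$ be the span of the functions of $z$ that are constant in at least one variable of $F$. Its orthogonal complement consists of the functions centred in every variable of $F$.

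We show that $t_C\in\mathcal N$, by downward induction on $C$. Take $G=C$ and $g_0=0$, and let $g_1$ be obtained from $t_C$ by centring in every variable of $F$. This direction is allowed, because all sinks of $C$ lie in $F\cup J_C\cup\{X,Y\}$. By induction, larger sets contribute zero to (5). Hence $\langle g_1,g_1\rangle=\langle t_C,g_1\rangle=0$, so $t_C\in\mathcal N$. If $F=\varnothing$, then $\mathcal N=\{0\}$ and we are done.

For $F\ne\varnothing$, we use the following fact.

> **(∗)** Let $t\in\mathcal N$ and fix $w$. If $t(z_F,w)=0$ whenever $\ell(z)$ lies in a given interval, then $t(\cdot,w)=0$.

To prove it, write $\mathbf 1_J$ for the indicator vector of $J\subseteq F$. Every $t\in\mathcal N$ satisfies
$$\sum_{J\subseteq F}(-1)^{|J|}\,t(z_F+\mathbf 1_J,\,w)=0.$$
This expresses each value of $t$ in terms of values at the $m$ preceding residues of $\ell$. Vanishing therefore spreads from the interval to all residues.

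*Step 6: Case I.* Suppose that $C$ is maximal with $t_C\ne0$. Here $X$ is not a sink of $C$. So in (5) we may take $G=C$, $g_1=0$, and any $g_0\in\mathcal W_C$ centred in every variable of $F$.

The function $H_C=h_{R\setminus Y}$ does not involve $J_C$, so $H_Ct_C\in\mathcal W_C$. By (5), $H_Ct_C\in\mathcal N$. It vanishes on the spare interval, and hence everywhere by (∗). For every $w$, the function $H_C$ is non-zero throughout some interval. Thus $t_C$ vanishes on that interval, and (∗) gives $t_C=0$, a contradiction.

*Step 7: Case II.* Among the sets $C$ with $t_C\ne0$, choose one for which $G=C_Y$ is maximal under inclusion. Subject to this choice of $G$, make $E=C_X$ maximal. Choose $w^*$ such that $t_C(\cdot,w^*)\ne0$.

In (5), take $g_1=0$ and
$$g_0=\gamma(z_F)\,\chi_G(w)\,\mathbf 1[w_{I_G}=w^*_{I_G}],$$
where $\gamma$ is any function centred in every variable of $F$. Then $yg_0\in\mathcal V_G$.

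A set $C'\in\mathcal C$ contains $G$ exactly when $C'_Y$ does. By maximality of $G$, equation (5) says that
$$\Psi(z_F)=\sum_{w:\ w_{I_G}=w^*_{I_G}}\chi_G(w)\sum_{C':\ C'_Y=G}H_{C'}(z_F,w)\,t_{C'}(z_F,w)$$
belongs to $\mathcal N$. It vanishes on the spare interval, so $\Psi=0$ by (∗).

Evaluate $\Psi$ on the interval where $\phi_{E,w^*_{I_E}}=1$. There, $H_{C'}$ equals $\varepsilon\chi_E(w)$ if $E\subseteq C'_X$ and $w_{I_E}=w^*_{I_E}$, and is zero otherwise. By maximality of $E$, only $C'=E\cup G=C$ contributes. Hence, on this interval,
$$\sum_{w:\ w=w^*\text{ on }I_E\cup I_G}\chi_E(w)\,\chi_G(w)\,t_C(z_F,w)=0. \tag{6}$$

The summand depends only on $\mathrm{sc}(C)$. A variable of $\mathrm{sc}(C)$ that is free in this sum has no child in $C$, so it lies in $J_C$. It is a sink of exactly one of $E$ and $G$. Both $t_C$ and $\chi_E\chi_G$ are odd in that variable, so their product is constant in it.

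The left side of (6) is thus a non-zero multiple of $t_C(z_F,w^*)$. By (∗), $t_C(\cdot,w^*)=0$, a contradiction. ∎

**Proof of Proposition 1.** A component whose scope omits $X$ or $Y$ only rescales the rows or columns of the matrix $Q_S(\cdot,\cdot,z)$. Independence at $z$ therefore means that the product of the remaining component kernels has rank one.

If all these components are passive, this is a polynomial condition on $\theta$ alone. By Meek's theorem, it is non-trivial for some $z$. Relabelling the values of the variables in $Z$ shows that it is non-trivial for every $z$. Hence $\Phi$ is excluded.

Otherwise, let $E$ be an active component with both variables in its scope. Give all observed variables the domain $\{-1,1\}$, and fix $z$. At $q=0$, vary $q_E$ in the direction $xy\prod_{V\in E\cap Z}z_V\in\mathcal V_E$. The quantity $\delta_S(z)$, defined as in (4), is zero there and has derivative $\pm1$. By the implicit function theorem, the shadow has non-empty interior, and Theorem 2 applies. ∎

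### A.4 Section 6

**Proof of Corollary 1.** Suppose that every deleted edge has an arrowhead at a controlled variable. Each passive set is then still connected, with the same scope and sinks, after the deletion. By Lemma 1 for the smaller diagram, the edges are concealed at $(p,0)$. These points lie in $\mathcal M$ for all small $p$, so the shadow has non-empty interior.

Conversely, concealing $W\to V$ with $V$ uncontrolled forces $q_{\{V\}}$ to be constant in $w$. Concealing $V\leftrightarrow W$ with both endpoints uncontrolled forces $q_{\{V,W\}}=0$. In either case, the shadow lies in a proper subspace. Theorem 2 gives both conclusions. ∎

**Proof of Corollary 2.** Apply Lemma 2(b) at $q=0$. It gives $\delta>0$ and an open box in $\Theta^\circ$ on which every active target of size less than $\delta$ is attained by a fully stochastic profile.

Complete each prescription with zeros. By (S3), there are semi-algebraic maps $f_I$ that attain the respective targets. They are all continuous near some rational point $\theta^*$ of the box, which we choose so that no observed CPD is uniform.

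Write $\theta^I$ for $\theta$ with the CPDs of $I$ made uniform. The points $(\theta^*)^I$ are distinct and positive. On a small box around $(\theta^*)^I$, define $f$ by resetting the CPDs of $I$ to their values in $\theta^*$ and then applying $f_I$. The coordinates $q_E$ with $E\subseteq S\setminus I$ do not involve the CPDs of $I$. So $f$ attains the prescription for $I$ throughout this box.

Implement $f$ using Theorem 1. For $\theta$ near $\theta^*$, the announced experiment on $I$ moves the parameter to $\theta^I$, which lies in the corresponding box. Every NE then plays $f(\theta^I)$, as required. ∎
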